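\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oB}{\overline{B}}
\newcommand{\eps}{\varepsilon}

\title{Failure of $W^{2,p}$ regularity for integro-differential HJB equations with gradient constraint and costs unbounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

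\begin{abstract}
\noindent We study the Dirichlet problem for $\max\{qu-\Gamma u-h,|Du|^2-1\}=0$ on a ball of $\R^d$, $d\ge2$. Here $\Gamma$ generates a non-degenerate Brownian motion with drift and compound Poisson jumps, and $q$ is large enough (any $q>0$ if $u$ is extended by zero). Let $d<p<\infty$. For a Baire generic cost $h\in L^p$, a strong solution exists only in the trivial case where the solution of the linear problem already satisfies the constraint. Otherwise the weak solution, when it exists, is not even in $W^{2,1}_{\rm loc}$. The same holds in Orlicz classes arbitrarily close to $L^\infty$. If instead $h\ge-M$, the weak solution belongs to $W^{2,p}$, with norm $O(M^{1-1/p})$ as $M\to\infty$ on bounded subsets of $L^p$. Smooth costs attain this rate.
\end{abstract}

\section{Introduction and main results}

The purpose of this paper is to determine how far the assumptions on the cost $h$ can be relaxed in the $W^{2,p}$ theory of the Hamilton--Jacobi--Bellman (HJB) equation
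\begin{equation}\label{hjb}
\begin{cases}
\max\{qu-\Gamma u-h,\ |Du|^2-1\}=0,&\text{in } B,\\
u=0,&\text{on }\partial B,
\end{cases}
\end{equation}
where $B=B_R(0)\subset\R^d$ and $d\ge2$. The data are the following.
\begin{enumerate}[(i)]
\item A discount rate $q>0$ and a running cost $h:B\to\R$.
\item The operator
\[
\Gamma u(x):=\frac12\tr(\sigma D^2u(x))+\langle\gamma,Du(x)\rangle+\int_{\R^*}\bigl(E(u)(x+z)-u(x)\bigr)\nu(dz),
\]
where $\nu$ is a finite measure on $\R^*:=\R^d\setminus\{0\}$ and $E$ extends functions from $\oB$ to $\R^d$.
\end{enumerate}

A \emph{strong solution} is a function in $C^{0,1}(\oB)\cap W^{2,s}_{\rm loc}(B)$, for some $s>d$, which vanishes on $\partial B$ and satisfies the equation almost everywhere. Moreno-Franco \cite{MF} established existence and uniqueness in this class for non-negative $h\in C^2(\oB)$, large $q$, and $\nu$ with a H\"older density and a finite first moment. The conclusion involves only $L^p$ norms of second derivatives, so it is natural to expect that $h\in L^p$ should be enough. We show that this is so for costs bounded below, and that no integrability condition can replace the lower bound.

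To discuss costs for which there is no strong solution, we need a wider notion. A \emph{weak solution} of \eqref{hjb} is a function $u\in C^{0,1}(\oB)\cap C^1(B)$ such that $u=0$ on $\partial B$, $|Du|\le1$, and the distribution
\[
\mu:=h-(q-\Gamma)u
\]
is a non-negative measure on $B$ that vanishes on the open set $\{|Du|<1\}$. We call $\mu$ the \emph{multiplier}. A strong solution is a weak solution, and its multiplier is absolutely continuous.

We write
\[
\cA u:=\tfrac12\tr(\sigma D^2u),\qquad \cL u:=\cA u+\langle\gamma,Du\rangle,\qquad \cK u(x):=\int_{\R^*}E(u)(x+z)\nu(dz),
\]
and $q':=q+\nu(\R^*)$, $L:=q'-\cL$. Thus $q-\Gamma=L-\cK$. All the results are proved under the next assumptions.

\medskip
\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}[(H1)]
\item The constant matrix $\sigma$ is symmetric and positive definite, $\gamma\in\R^d$, and $\nu$ is a finite measure, possibly zero.
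\item The linear map $E$ extends each $w\in C(\oB)$ to a bounded Borel function on $\R^d$, which is continuous if $w=0$ on $\partial B$. There is $k\in[0,q')$ such that $\|\cK w\|_{L^\infty(B)}\le k\|w\|_{L^\infty(B)}$ for all $w\in C(\oB)$.
\item We have $d<p<\infty$, and $\Phi:[0,\infty)\to[0,\infty)$ is convex, with $\Phi(0)=0$ and $\Phi(t)\ge t^p$. The space of costs is
\[
X:=\Bigl\{h:\int_B\Phi(t|h|)\,dx<\infty\text{ for all }t>0\Bigr\},\qquad \|h\|_X:=\inf\Bigl\{t>0:\int_B\Phi(|h|/t)\,dx\le1\Bigr\}.
\]
\end{enumerate}}

Hypothesis (H2) makes the integral term a contractive perturbation, which is also the reason for taking $q$ large in \cite{MF}. For the extension operator used there, it holds once $q$ is large enough. For the extension by zero, used in \cite{KMF}, it holds for every $q>0$, with $k=\nu(\R^*)$. In (H3), the choice $\Phi(t)=t^p$ gives $X=L^p(B)$, but $\Phi$ may grow as fast as we please. The space $X$ is a Banach space, continuously embedded in $L^p(B)$. In it, dominated convergence in measure implies convergence in norm.

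Our first theorem fixes the framework and contains the positive results. Let $\cH$ be the set of $h\in L^p(B)$ for which \eqref{hjb} has a weak solution.

\begin{teor}\label{T1}
\begin{enumerate}[(i)]
\item For $h\in\cH$ the weak solution $u_h$ is unique, and $u_h\in C^{1,\alpha}_{\rm loc}(B)$ for $0<\alpha<\frac{p-d}{p+d}$. The set $\cH$ is closed in $L^p(B)$, and $h\mapsto u_h$ is continuous from $\cH$ to $C(\oB)$.
\item Every $h\in L^p(B)$ with $h\ge kR$ is an interior point of $\cH$. If $E$ is the extension by zero, so is every non-negative $h\in L^p(B)$.
\item If $h\in\cH$ and $h\ge-M$, with $M\ge0$, then $u_h\in W^{2,p}(B)$ is a strong solution. For $1<s\le p$,
\begin{equation}\label{upper}
\|D^2u_h\|_{L^s(B)}\le C\,(1+\|h\|_{L^s(B)})\,(1+M)^{1-1/s},
\end{equation}
where $C$ does not depend on $h$ or $M$.
\end{enumerate}
\end{teor}

Let $\mu_h$ be the multiplier of $u_h$. For $h\in L^p(B)$, let $\eta_h\in W^{2,p}(B)$ be the solution of the linear problem
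\[
(q-\Gamma)\eta_h=h\ \text{ in }B,\qquad \eta_h=0\ \text{ on }\partial B.
\]
If $|D\eta_h|\le1$, then $\eta_h$ is a strong solution of \eqref{hjb} and the constraint plays no role. Our main result says that, generically, there are no other strong solutions.

\begin{teor}\label{T2}
Let $c\in\R\cup\{+\infty\}$ and $X_c:=\{h\in X:h\le c\}$. There is a dense $G_\delta$ subset $\cR$ of $X_c$ such that the following holds for each $h\in\cR$.
\begin{enumerate}[(i)]
\item If $h\in\cH$, then $\mu_h$ is singular with respect to the Lebesgue measure. If moreover $\|D\eta_h\|_{L^\infty(B)}>1$, then $\mu_h\neq0$ and $u_h\notin W^{2,1}_{\rm loc}(B)$.
\item The equation \eqref{hjb} has a strong solution if and only if $|D\eta_h|\le1$ in $B$.
\end{enumerate}
\end{teor}

\begin{coro}\label{C3}
Let $c$ be a large enough constant. For every $\Phi$ as in (H3) and every $\eps>0$, there is a cost $h\le c$ with
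\[
\int_B\Phi(c-h)\,dx<\eps
\]
for which \eqref{hjb} has no strong solution. The weak solution exists, belongs to $C^{1,\alpha}_{\rm loc}(B)$ for all $\alpha\in(0,1)$, and does not belong to $W^{2,1}_{\rm loc}(B)$.
\end{coro}

The obstruction is already visible for smooth costs, where it shows that the power of $M$ in \eqref{upper} is optimal.

\begin{teor}\label{T4}
Let $h_0\in C(\oB)$ be an interior point of $\cH$ with $\|D\eta_{h_0}\|_{L^\infty(B)}>1$, for instance a large constant. There are $c_1,M_0>0$ and $R'\in(0,R)$ with the following property. For all $M\ge M_0$ and $\eps>0$ there is $h\in C^\infty(\oB)\cap\cH$ such that $-M\le h\le\max h_0+1$, $\|h-h_0\|_X<\eps$, and
\[
\|D^2u_h\|_{L^s(B_{R'}(0))}\ge c_1M^{1-1/s},\qquad\text{for all }1<s<\infty.
\]
\end{teor}

For differential operators, the regularity of equations such as \eqref{hjb} was studied by Evans \cite{Ev}, Wiegner \cite{Wi}, Ishii and Koike \cite{IK}, Hynd \cite{Hy}, Hynd and Mawi \cite{HM} and Safdari \cite{Sa}, among others. Kelbert and Moreno-Franco \cite{KMF} extended \cite{MF} to variable coefficients and jumps of finite variation, for non-negative $h\in C^{1,\alpha}$. All these works deal with regular costs. As far as we know, Theorems \ref{T2} and \ref{T4} are new even for $\Gamma=\Delta$.

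For the nearest related problems, the $L^p$ theory does hold. Brezis and Stampacchia \cite{BS} proved it for the variational inequality with the constraint $|Du|\le1$ on a convex domain; see \cite[\S2.3]{RS} for the distinction between such inequalities and HJB equations. Caffarelli \cite{Ca} proved it for convex uniformly elliptic equations and $p>d$. Cirant and Goffi \cite{CG} proved it for periodic solutions of $-\Delta u+|Du|^m=f$ when $p>\max\{2,d(m-1)/m\}$, with no sign condition on $f$. For each finite $m>1$ this range contains every $p>d$, and the gradient constraint is the formal limit $m\to\infty$. Theorem \ref{T4} shows that the limiting type of equation has no such estimate.

Several ideas in the proofs are borrowed. We freeze the integral term as in \cite{MF}, and use Perron's method for the resulting equation. The comparison of $u$ with its resolvent adapts the device of \cite{BS} to a non-variational setting. Baire's theorem combined with localized oscillations is a standard method for differential inclusions \cite{DM}, and Baire's theorem is used in \cite{Si} to produce singular measures. The main new step is Proposition \ref{P}, which moves the whole multiplier to a small set by an arbitrarily small change of the cost.

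\subsection{Probabilistic interpretation}

The following description is heuristic and is not used in the proofs. In the singular control problem associated with \eqref{hjb}, a state in the region $\{|Du|=1\}$ is moved instantaneously along a segment on which $u$ has slope one. No running cost is paid on the way. The second derivatives of $u$ across the segment are therefore inherited from its endpoint; compare with the monotonicity along characteristics used in \cite{Sa}. A large reward, that is, a very negative cost, near the endpoints can thus force large second derivatives along whole segments. The set swept by the segments may be arbitrarily larger than the set where the reward is offered.

\medskip
We write $\|\cdot\|_s$ for the norm of $L^s(B)$, $|A|$ for the Lebesgue measure of $A$, $B_r$ for $B_r(0)$, and $f^\pm:=\max\{\pm f,0\}$. Differential inequalities are understood in the sense of distributions. Section 2 treats the equation with a frozen integral term and proves Theorem \ref{T1}. Section 3 contains the construction. Theorem \ref{T2}, Corollary \ref{C3} and Theorem \ref{T4} are deduced in Section 4. Two auxiliary lemmas are proved in the appendix.

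\section{Existence, uniqueness and regularity of weak solutions}

For $f\in L^p(B)$, let $\cG f\in W^{2,p}(B)$ be the solution of $Lv=f$ that vanishes on $\partial B$. By \cite[Thm.~9.15 and Lemma~9.17]{GT}, the Sobolev embedding and the maximum principle, $\cG$ preserves order and
\[
\|\cG f\|_\infty+\|D\cG f\|_\infty\le K_1\|f\|_p,\qquad \|\cG f\|_\infty\le\|f\|_\infty/q'.
\]
By (H2), the map $w\mapsto\cG(h+\cK w)$ is a contraction of $C(\oB)$. Its fixed point is $\eta_h$, and $\|D\eta_h\|_\infty\le K_2\|h\|_p$.

\subsection{The problem with an elliptic differential operator}

An \emph{$f$-subsolution} is a function $v\in C^{0,1}(\oB)$ such that
\[
Lv\le f\ \text{ in }B,\qquad |Dv|\le1\ \text{ a.e. in }B,\qquad v\le0\ \text{ on }\partial B.
\]
Every $f$-subsolution satisfies $v(x)\le R-|x|$. If two Lipschitz functions satisfy $Lv\le f$ in an open subset of $B$, so does their maximum. Indeed, after subtracting $\cG f$, this is the usual property of subsolutions of $Lv=0$.

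\begin{lema}\label{L1}
For each $f\in L^p(B)$ there is an $f$-subsolution $z_f\in C^1(\oB)$ with $|Dz_f|\le\frac12$, and there is a largest $f$-subsolution $S(f)$. The map $S:L^p(B)\to C(\oB)$ is continuous, and
\begin{equation}\label{contr}
\|S(f_1)-S(f_2)\|_\infty\le\|f_1-f_2\|_\infty/q'.
\end{equation}
\end{lema}

\begin{proof}
Fix $f_0$ and choose $M\ge0$ with $K_1\|(f_0+M)^-\|_p\le\frac14$. For $f$ in the neighbourhood $K_1\|f-f_0\|_p\le\frac14$, put
\[
z_f:=-M/q'-\cG\bigl((f+M)^-\bigr).
\]
Then $Lz_f=-M-(f+M)^-\le f$, $|Dz_f|\le\frac12$ and $-M/q'-\frac12\le z_f\le0$. So the family of $f$-subsolutions is not empty. It is equi-Lipschitz, bounded above, and closed under maxima and uniform limits. Hence it contains its supremum $S(f)$.

The function $S(f_1)-\|f_1-f_2\|_\infty/q'$ is an $f_2$-subsolution, which gives \eqref{contr} by symmetry. If $f_1,f_2$ lie in the above neighbourhood, then $t:=2K_1\|f_1-f_2\|_p\le1$ and
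\[
(1-t)\bigl(S(f_1)+\cG(f_2-f_1)\bigr)+tz_{f_2}
\]
is an $f_2$-subsolution, since its gradient is bounded by $(1-t)+\frac t2+\frac t2$. Thus $S(f_2)\ge S(f_1)-t(R+1+M/q')$. Exchanging $f_1$ and $f_2$ proves the continuity.
\end{proof}

\subsection{Some properties of the largest subsolution}

Fix $f\in L^p(B)$ and let $u:=S(f)$. If $\pi$ is the projection onto $\oB$, then $\bar u(x):=\min\{u(\pi x),R-|x|\}$ is a $1$-Lipschitz extension of $u$ to $\R^d$. Let $W$ be a Brownian motion with covariance matrix $\sigma$. For $0<\lambda\le1$, define
\[
P_t\varphi(x):=\E\,\varphi(x+W_t+\gamma t),\qquad J_\lambda\varphi:=\int_0^\infty e^{-t}P_{\lambda t}\varphi\,dt,\qquad u_\lambda:=J_\lambda\bar u.
\]
Then $(1-\lambda\cL)J_\lambda\varphi=\varphi$. The function $u_\lambda$ is of class $C^2$ and $1$-Lipschitz, and
\begin{equation}\label{res}
\cL u_\lambda=\frac{u_\lambda-\bar u}{\lambda},\qquad |u_\lambda-\bar u|\le C\sqrt\lambda,\qquad u_\lambda(x)\le R-|x+\lambda\gamma|.
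\end{equation}
The last bound is Jensen's inequality for the concave function $R-|x|$. If $s>d$ and $F\in L^s(B)$ is extended by zero, H\"older's inequality for the Gaussian kernel shows that $J_\lambda F\in C^1(\R^d)$ and
\begin{equation}\label{ker}
|J_\lambda F|+\sqrt\lambda\,|DJ_\lambda F|\le C\lambda^{-d/(2s)}\|F\|_s.
\end{equation}

The next lemma is a form of the reverse Poincar\'e inequality for the heat semigroup. It is proved in the appendix.

\begin{lema}\label{L2}
For each $m>2$ there is $c_m>0$, depending only on $m$ and $\sigma$, such that
$|Du_\lambda|\le1-c_m(\sqrt\lambda\,|\cA u_\lambda|)^m$.
\end{lema}

\begin{lema}\label{L3}
Let $M\ge0$, $F:=(f+M)^-\mathbf 1_B$, $\Psi:=\lambda J_\lambda F$ and $K_3:=q'R+|\gamma|+1$. If $\|D\Psi\|_\infty\le c_m(M\sqrt\lambda)^m$ for some $m>2$, then
\[
u_\lambda-u\le\lambda(M+K_3)+\Psi\quad\text{in }B.
\]
\end{lema}

\begin{proof}
Let $v:=u_\lambda-\Psi-\lambda(M+K_3)$. By \eqref{res} and $\Psi\ge0$, we have $v\le R$ in $B$ and $v\le0$ on $\partial B$. On the open set $\Omega:=\{x\in B:v>u-\lambda\}$,
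\[
\cL u_\lambda=\frac{u_\lambda-u}{\lambda}>M+q'R+|\gamma|+\frac\Psi\lambda.
\]
In particular $\cA u_\lambda>M$ in $\Omega$, so $|Dv|\le1$ there by Lemma \ref{L2}. Since $\cL\Psi=\Psi/\lambda-F$, we also have
\[
Lv=q'v-\cL u_\lambda+\frac\Psi\lambda-F\le-M-F\le f\quad\text{in }\Omega.
\]
The open sets $\Omega$ and $\{v<u\}$ cover $B$. Hence $\max\{u,v\}$ is an $f$-subsolution, and the maximality of $u$ gives $v\le u$.
\end{proof}

\begin{prop}\label{P1}
The function $u=S(f)$ has the following properties.
\begin{enumerate}[(i)]
\item If $f\ge-M$, with $M\ge0$, then $q'u-f\le\cL u\le M+K_3$ in $B$.
\item $u\in C^{1,\alpha}_{\rm loc}(B)$ for $0<\alpha<\frac{p-d}{p+d}$.
\item $Lu=f$ in $\{|Du|<1\}$.
\item If $w\in C^1(B)$ is an $f$-subsolution, $w=0$ on $\partial B$ and $Lw=f$ in $\{|Dw|<1\}$, then $w=u$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The lower bound is the inequality $Lu\le f$. Lemma \ref{L3} applies with $\Psi=0$ and gives $\cL u_\lambda\le M+K_3$. Now let $\lambda\to0$.

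(ii) The restriction on $\alpha$ reads $2\alpha<(1-\alpha)(p/d-1)$. So there are $m>2$ and $s\in(d,p)$ with $m\alpha<(1-\alpha)(p/s-1)$. Take $M=\lambda^{(\alpha-1)/2}$ in Lemma \ref{L3}. We have $\|F\|_s^s\le M^{s-p}\|f\|_p^p$ and $\|F\|_p\le\|f\|_p$. Therefore \eqref{ker} gives, for small $\lambda$,
\[
\|D\Psi\|_\infty\le C\lambda^{(1-\alpha)(p/s-1)/2}\le c_m\lambda^{m\alpha/2}=c_m(M\sqrt\lambda)^m,\qquad \|\Psi\|_\infty\le C\lambda^{1-d/(2p)}.
\]
Since $\alpha<1-d/p$, we obtain $u_\lambda-u\le C\lambda^{(1+\alpha)/2}$ in $B$.

For the opposite inequality, note that $(1-\lambda\cL)(u-u_\lambda)=-\lambda\cL u\le\lambda|f-q'u|$ in $B$. If $\theta>0$ is small, independently of $\lambda\le1$, then $b(x):=\exp(\theta(|x|^2-R^2)/\sqrt\lambda)$ satisfies $\lambda\cL b\le b$ in $B$ and $b=1$ on $\partial B$. The weak maximum principle and \eqref{res} give
\[
u-u_\lambda\le\lambda J_\lambda(|f-q'u|\mathbf 1_B)+C\sqrt\lambda\,b\quad\text{in }B.
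\]
By \eqref{ker}, on each compact subset of $B$ we now have $|u_\lambda-u|\le C\lambda^{(1+\alpha)/2}$, and hence $|\cL u_\lambda|\le C\lambda^{(\alpha-1)/2}$.

Thus $w_j:=u_{4^{-j-1}}-u_{4^{-j}}$ satisfies $|w_j|+4^{-j}|\cL w_j|\le C2^{-j(1+\alpha)}$ locally in $B$, for large $j$. Let $0<\alpha'<\alpha$. The interior $C^{1,\alpha'}$ estimate on balls of radius $2^{-j}$ \cite[Thm.~8.32]{GT} shows that the local $C^{1,\alpha'}$ norms of $w_j$ are $O(2^{-j(\alpha-\alpha')})$. Summing over $j$ gives $u\in C^{1,\alpha'}_{\rm loc}(B)$. As $\alpha'<\alpha<\frac{p-d}{p+d}$ are arbitrary, (ii) follows.

(iii) Let $B'$ be a ball whose closure lies in $\{x\in B:|Du|<1\}$. Let $v$ solve $Lv=f$ in $B'$, with $v=u$ in $\oB\setminus B'$. Then $v\ge u$. Moreover $v\in C^1(\overline{B'})$, because $v-\cG f$ solves the homogeneous equation with $C^{1,\alpha}$ boundary data \cite[Thm.~8.34]{GT}. For $t>0$, the function $\max\{v-t,u\}$ equals $u$ near $\partial B'$, so $L\max\{v-t,u\}\le f$ in $B$. Letting $t\to0$, we get $Lv\le f$ in $B$. Consequently $u+t(v-u)$ is an $f$-subsolution for small $t>0$, and $v=u$ by maximality.

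(iv) We know that $w\le u$. For $t\in(0,1)$ let $\zeta:=(1-t)u+tz_f-w$, which is non-positive on $\partial B$. Suppose that $\zeta$ has a positive maximum at $x^*\in B$. Then $|Dw(x^*)|\le1-t/2$, so $Lw=f$ and $L\zeta\le0$ near $x^*$. By the strong maximum principle for weak subsolutions \cite[Thm.~8.19]{GT}, $\zeta$ is constant near $x^*$. Then $L\zeta=q'\zeta>0$ there, a contradiction. Hence $\zeta\le0$, and $t\to0$ gives $u\le w$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}[Proof of (i)]
By \eqref{contr} and (H2), the map $T_hw:=S(h+\cK w)$ is a contraction of $C(\oB)$. Let $U_h$ be its fixed point. By Proposition \ref{P1}(ii)--(iv), a weak solution exists if and only if $U_h=0$ on $\partial B$. In that case it equals $U_h$ and has the stated regularity. Furthermore,
\[
\|U_{h'}-U_h\|_\infty\le(1-k/q')^{-1}\|S(h'+\cK U_h)-S(h+\cK U_h)\|_\infty.
\]
By Lemma \ref{L1}, $h\mapsto U_h$ is continuous on $L^p(B)$. In particular $\cH$ is closed.
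\end{proof}

\begin{proof}[Proof of (ii)]
Let $h\ge kR$ and $K_1\|h'-h\|_p\le1$. If $\|w\|_\infty\le R$, then $-\cG((h'-kR)^-)$ is an $(h'+\cK w)$-subsolution that vanishes on $\partial B$. So $T_{h'}w$ vanishes on $\partial B$, and $\|T_{h'}w\|_\infty\le R$. By iteration, $U_{h'}=0$ on $\partial B$.

Now let $E$ be the extension by zero, so that $\cK$ preserves order. Let $h\ge0$, $K_2\|h'-h\|_p\le1$ and $z:=\eta_{-(h')^-}$. Then $z$ is an $(h'+\cK w)$-subsolution whenever $w\ge z$. Hence $T_{h'}$ preserves the closed set $\{w\ge z\}$, and again $U_{h'}=0$ on $\partial B$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $u=u_h$. Since $|u|\le R$ and $|Du|\le1$, Proposition \ref{P1}(i) with $f=h+\cK u$ yields
\begin{equation}\label{LS}
-h^+-C\le\cA u\le M+C\quad\text{in }B.
\end{equation}
As $u$ vanishes on $\partial B$, the linear theory gives $u\in W^{2,p}(B)$ and $\|D^2u\|_s\le C\|\cA u\|_s$. In particular $u$ is a strong solution. The divergence theorem and $|Du|\le1$ give $\int_B\cA u\,dx\le C$. Together with \eqref{LS}, this implies $\|(\cA u)^+\|_1\le C(1+\|h\|_1)$. Therefore
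\[
\|(\cA u)^+\|_s\le C(1+M)^{1-1/s}(1+\|h\|_1)^{1/s},\qquad \|(\cA u)^-\|_s\le C(1+\|h\|_s),
\]
and \eqref{upper} follows.
\end{proof}

\section{Concentration of the multiplier}

If $h\in\cH$ is bounded, then \eqref{LS} shows that $\mu_h=g\,dx$ with $g\in L^\infty(B)$. This section is devoted to the following result.

\begin{prop}\label{P}
Let $h\in\cH\cap C(\oB)$ and $\mu_h=g\,dx$. For every integer $N\ge2$ and every $\eps\in(0,\frac14)$ there is $\tilde h\in\cH$ such that:
\begin{enumerate}[(a)]
\item $h-2N\|g\|_\infty-\eps\le\tilde h\le h+\eps$ a.e. in $B$;
\item $|\{\tilde h<h-\eps\}|\le(2+3d|B|)\eps$;
\item $\mu_{\tilde h}$ is supported in a compact subset of $B$ of measure at most $2|B|/N$.
\end{enumerate}
In particular, for fixed $N$, $\tilde h\to h$ in $X$ as $\eps\to0$.
\end{prop}

We shall modify the solution in many small balls and then read off the new cost. The modified function must have a gradient of length exactly one on most of each ball. This is arranged with the next lemma, proved in the appendix.

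\begin{lema}\label{L4}
Let $|e|=1$ and $V\in C^\infty(\R^d)$, with $\|V\|_{C^4(\oB_5)}\le\Lambda$. There are $r_0,C>0$, depending only on $d$ and $\Lambda$, such that for $0<r<r_0$ there exists $V_r\in C^\infty(\oB_1)$ with
\[
\partial_eV_r+\frac r2|DV_r|^2=\partial_eV\ \text{ in }\oB_1,\qquad \|V_r-V\|_{C^2(\oB_1)}\le Cr.
\]
\end{lema}

\begin{proof}[Proof of Proposition \ref{P}]
Let $u:=u_h\in W^{2,p}(B)\subset C^1(\oB)$. By (H2), the function
\[
\phi:=h+\cK u-q'u+\langle\gamma,Du\rangle
\]
is continuous on $\oB$. We have $g=\phi+\cA u$ a.e., and $g=0$ a.e. outside $A:=\{x\in B:|Du(x)|=1\}$.

\medskip
\noindent\emph{Step 1. Choice of the balls.}
Since $p>d$, the field $Du$ is differentiable a.e., and its derivative agrees a.e. with the weak Hessian \cite[\S5.8.3]{EvB}. By Egorov's theorem and inner regularity, there is a compact set $A_0\subset A$ with $|A\setminus A_0|<\eps$ and the following properties. On $A_0$ the derivative $D^2u$ exists, is symmetric and bounded, and $0\le\phi+\cA u\le\|g\|_\infty$. Moreover,
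\begin{equation}\label{egorov}
\lim_{t\to0}\ \sup_{x_0\in A_0}\ \sup_{0<|x-x_0|\le t}\frac{|Du(x)-Du(x_0)-D^2u(x_0)(x-x_0)|}{|x-x_0|}=0.
\end{equation}
Each point of $A_0$ is a maximum point of $|Du|^2$, so
\begin{equation}\label{kernel}
D^2u\,Du=0\quad\text{on }A_0.
\end{equation}

By Vitali's theorem, finitely many disjoint closed balls inside the open unit cube cover it up to measure $\eps/(2|B|)$. Let $c_0$ be their smallest radius. Copy this configuration into each cube of a grid of side $\delta$ that is contained in $B$. For small $\delta$ we obtain finitely many disjoint closed balls in $B$, with radii in $[c_0\delta,\delta]$, which cover $B$ up to measure $\eps$. We select those that meet $A_0$, and call their union $Q$. Then
\begin{equation}\label{cover}
|A\setminus Q|\le2\eps.
\end{equation}

Besides $\delta$, we use a parameter $\rho\in(0,1)$, and we put $\tau:=\rho\delta$. We shall take $\rho$ small first, and then $\delta$ small. The symbol $O(\rho^j)$ denotes a quantity bounded by $C\rho^j$, with $C$ independent of $\rho$, $\delta$ and the selected ball. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta\to0$ for fixed $\rho$, uniformly in the point and in the selected ball. Both may depend on $h$, $N$ and $\eps$.

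\medskip
\noindent\emph{Step 2. The new function.}
Fix cutoff functions $\chi_0,\chi_1\in C_c^\infty(B_1)$ with values in $[0,1]$. We take $\chi_0$ radial and non-increasing in $|y|$, equal to $1$ on $\oB_{1-3\eps}$ and to $0$ outside $B_{1-2\eps}$. We take $\chi_1=1$ on $\oB_{1-2\eps}$. Let $\beta$ be a smooth $1$-periodic function of mean one, with $0\le\beta\le2N$ and support in $[0,1/N]+\mathbb Z$. Let $\Theta$ be a $1$-periodic solution of $\Theta''=\beta-1$.

Consider a selected ball $\oB_r(\bar x)$, and write its points as $x=\bar x+ry$ with $|y|\le1$. Choose in it a point $x_0=\bar x+ry_0\in A_0$, and set
\[
e:=Du(x_0),\qquad H:=D^2u(x_0),\qquad a:=\phi(x_0)+\cA u(x_0)\in[0,\|g\|_\infty],\qquad \kappa:=\frac\tau r\in\Bigl[\rho,\frac\rho{c_0}\Bigr].
\]
Define $v$ on $\oB_1$ by
\[
(1-\tau)u(\bar x+ry)=(1-\tau)u(\bar x)+r\langle e,y\rangle+r^2v(y).
\]
Then $v(0)=0$ and $Dv(y)=(1-\tau)(Du(x)-e)/r-\kappa e$. By \eqref{egorov},
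\begin{equation}\label{blow}
v=P-\kappa\langle e,y\rangle+o(1)\ \text{ in }C^1(\oB_1),\qquad\text{where } P(y):=\tfrac12\langle Hy,y\rangle-\langle Hy_0,y\rangle.
\end{equation}
By \eqref{kernel}, $\partial_eP=0$.

Since $d\ge2$, there is a unit vector $\omega$ orthogonal to $e$. Put $\beta_\rho(y):=\beta(\langle\omega,y\rangle/\rho)$ and
\[
V(y):=P(y)+\kappa(\chi_0(y)-1)\langle e,y\rangle+\frac{2a\rho^2}{\langle\sigma\omega,\omega\rangle}\,\Theta\Bigl(\frac{\langle\omega,y\rangle}\rho\Bigr).
\]
The choice of $\chi_0$ gives $\langle e,y\rangle\partial_e\chi_0\le0$. Hence
\begin{equation}\label{Ve}
\partial_eV=\kappa\bigl(\chi_0-1+\langle e,y\rangle\partial_e\chi_0\bigr)\le0,\qquad\text{with equality on }\oB_{1-3\eps}.
\end{equation}
We also have
\begin{equation}\label{AV}
\cA V=\cA u(x_0)+a(\beta_\rho-1)+O(\rho)=-\phi(x_0)+a\beta_\rho+O(\rho).
\end{equation}

For fixed $\rho$, the functions $V$ are bounded in $C^4(\oB_5)$ independently of $\delta$ and of the ball. For small $\delta$, Lemma \ref{L4} thus provides $V_r=V+o(1)$ in $C^2(\oB_1)$. Let $Z:=V_r-v$ and $w:=v+\chi_1Z$. In the selected ball we define
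\[
\tilde u(x):=(1-\tau)u(x)+r^2\chi_1(y)Z(y)=(1-\tau)u(\bar x)+r\langle e,y\rangle+r^2w(y).
\]
Outside $Q$ we put $\tilde u:=(1-\tau)u$. Then $\tilde u\in W^{2,p}(B)$, $\tilde u=0$ on $\partial B$, and $\tilde u=u+o(1)$ in $C^1(\oB)$.

On the shell $1-2\eps\le|y|\le1$ we have $\chi_0=0$. Comparing $V$ with \eqref{blow} and using $\omega\perp e$, we find that on this shell
\begin{equation}\label{shell}
Z=O(\rho^2)+o(1),\qquad DZ=O(\rho)+o(1),\qquad \partial_eZ=o(1).
\end{equation}

\medskip
\noindent\emph{Step 3. The gradient constraint.}
Outside $Q$, $|D\tilde u|\le1-\tau$. In a selected ball, $D\tilde u=e+rDw$, so
\[
|D\tilde u|^2=1+2r\Bigl(\partial_ew+\frac r2|Dw|^2\Bigr).
\]
For $|y|\le1-2\eps$ we have $w=V_r$, and the expression in parentheses equals $\partial_eV$. On the shell, $Dw$ is bounded as $\delta\to0$, and by \eqref{blow} and \eqref{shell} that expression equals
\[
\partial_ev+\chi_1\partial_eZ+Z\partial_e\chi_1+o(1)=-\kappa+O(\rho^2)+o(1).
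\]
Since $\kappa\ge\rho$, this is negative when $\rho$, and then $\delta$, are small. In view of \eqref{Ve}, we conclude that
\begin{equation}\label{grad}
|D\tilde u|\le1\ \text{ in }B,\qquad |D\tilde u|=1\ \text{ on the core }\{|y|\le1-3\eps\}\text{ of each selected ball.}
\end{equation}

\medskip
\noindent\emph{Step 4. The new cost.}
Let $\tilde g:=a\beta_\rho$ on each core and $\tilde g:=0$ elsewhere, and define
\[
\tilde h:=(q-\Gamma)\tilde u+\tilde g.
\]
By \eqref{grad} and $\tilde g\ge0$, the function $\tilde u$ is a strong solution of \eqref{hjb} with cost $\tilde h$. Thus $\tilde h\in\cH$ and $\mu_{\tilde h}=\tilde g\,dx$.

In a selected ball,
\[
\cA\tilde u(x)=\cA w(y)=(1-\chi_1)\cA v+\chi_1\cA V_r+\langle\sigma D\chi_1,DZ\rangle+Z\cA\chi_1.
\]
Since $\cA u$ is bounded, $\cA v(y)=(1-\tau)\cA u(x)=g(x)-\phi(x)+o(1)$. Since $\phi$ is uniformly continuous, $\phi(x_0)=\phi(x)+o(1)$. The last two terms are supported in the shell. Hence \eqref{AV} and \eqref{shell} yield
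\[
\cA\tilde u=-\phi+(1-\chi_1)g+\chi_1a\beta_\rho+O(\rho)+o(1)\quad\text{a.e.}
\]
This formula also holds outside $Q$, if we read $\chi_1=0$ there. On the other hand, $\tilde u=u+o(1)$ in $C^1(\oB)$ and (H2) give $(q-\Gamma)\tilde u=-\cA\tilde u+h-\phi+o(1)$. Therefore
\[
\tilde h=h-G+O(\rho)+o(1)\ \text{ a.e. in }B,\qquad\text{where } G:=(1-\chi_1)g+\chi_1a\beta_\rho-\tilde g.
\]

We have $0\le G\le2N\|g\|_\infty$. Moreover $G$ vanishes on the cores, and a.e. outside $Q\cup A$. The part of $Q$ outside the cores has measure at most $3d\eps|B|$, so \eqref{cover} gives $|\{G>0\}|\le(2+3d|B|)\eps$. Taking $\rho$ and then $\delta$ so small that the error $O(\rho)+o(1)$ is at most $\eps$ in absolute value, we obtain (a) and (b).

Finally, in each selected ball $\tilde g$ is supported in the compact set
\[
\bigl\{|y|\le1:\langle\omega,y\rangle/\rho\in[0,1/N]+\mathbb Z\bigr\}.
\]
The proportion of the ball occupied by this set does not depend on $\omega$, and it tends to $1/N$ as $\rho\to0$. It is at most $2/N$ for small $\rho$, which proves (c).
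\end{proof}

\section{Non-existence of strong solutions and the lower bound}

We need two observations. First, for $\psi\in C_c^\infty(B)$, Theorem \ref{T1}(i) shows that
\begin{equation}\label{weak}
h\longmapsto\int_B\psi\,d\mu_h=\int_B\bigl((h+\cK u_h)\psi-u_hL^*\psi\bigr)dx\quad\text{is continuous on }\cH,
\end{equation}
where $L^*$ is the formal adjoint of $L$. Second, if $\mu_h=0$ then $u_h=\cG(h+\cK u_h)$, that is, $u_h=\eta_h$. Hence
\begin{equation}\label{active}
h\in\cH\ \text{ and }\ \|D\eta_h\|_\infty>1\quad\Longrightarrow\quad\mu_h\ne0.
\end{equation}

\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C3}}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose $\xi_j\in C_c^\infty(B)$ with $0\le\xi_j\le1$ and $\xi_j\to1$ pointwise in $B$. Let $\cO_j$ consist of the costs in $X_c\setminus\cH$, together with those $h\in X_c\cap\cH$ for which there is $\varphi_j\in C_c^\infty(B)$ with $0\le\varphi_j\le1$ and
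\begin{equation}\label{Oj}
\int_B\varphi_j\,dx<2^{-j},\qquad\int_B\xi_j(1-\varphi_j)\,d\mu_h<2^{-j}.
\end{equation}
Since $\cH$ is closed and \eqref{weak} holds, the complement of $\cO_j$ in $X_c$ is closed.

We claim that $\cO_j$ is dense in $X_c$. By truncation and mollification, the functions $h\in C(\oB)$ with $\max h<c$ are dense in $X_c$. Let $h$ be one of them. If $h\notin\cH$, then $h\in\cO_j$. If $h\in\cH$, apply Proposition \ref{P} with a fixed $N>2^{j+1}|B|$. For small $\eps$, the cost $\tilde h$ belongs to $X_c$ and is as close to $h$ in $X$ as we wish. Its multiplier is supported in a compact subset of $B$ of measure less than $2^{-j}$. Taking $\varphi_j=1$ on that set, with support in a small neighbourhood of it, we see that $\tilde h\in\cO_j$. This proves the claim.

As $X_c$ is complete, $\cR:=\bigcap_j\cO_j$ is a dense $G_\delta$ by Baire's theorem. Let $h\in\cR\cap\cH$. Summing \eqref{Oj} over $j$, we find that $\varphi_j\to0$ Lebesgue-a.e., whereas $\varphi_j\to1$ $\mu_h$-a.e. Thus $\mu_h$ is singular. If $\|D\eta_h\|_\infty>1$, then $\mu_h\neq0$ by \eqref{active}. In that case $u_h\notin W^{2,1}_{\rm loc}(B)$, since otherwise $\mu_h$ would be absolutely continuous. This proves (i).

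If $h\in\cR$ and $\|D\eta_h\|_\infty>1$, a strong solution would be a weak solution in $W^{2,1}_{\rm loc}(B)$, which (i) excludes. If $\|D\eta_h\|_\infty\le1$, then $\eta_h$ is a strong solution. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
The function $\eta_1$, corresponding to the cost $1$, vanishes on $\partial B$ and is not identically zero. Take any $c\ge kR$ with $c\|D\eta_1\|_\infty>1$. By Theorem \ref{T1}(ii), every $h$ close to $c$ in $L^p(B)$ belongs to $\cH$, and it satisfies $\|D\eta_h\|_\infty>1$.

Replacing $\Phi(t)$ by $\Phi(t)+e^t-1$, we may suppose that $X\subset L^s(B)$ for all $s<\infty$. Choose $h\in\cR\subset X_c$ with $\|h-c\|_X$ sufficiently small. By convexity, $\int_B\Phi(c-h)\,dx\le\|h-c\|_X<\eps$. Theorem \ref{T2} shows that there is no strong solution and that $u_h\notin W^{2,1}_{\rm loc}(B)$. Theorem \ref{T1}(i), applied with arbitrarily large exponents $p$, gives $u_h\in C^{1,\alpha}_{\rm loc}(B)$ for all $\alpha<1$.
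\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
By \eqref{active}, $\mu_{h_0}=g\,dx\ne0$. Fix $R'<R$ and $\xi\in C_c^\infty(B_{R'})$ with $0\le\xi\le1$ and $m_0:=\int_B\xi g\,dx>0$. Let $N$ be the integer part of $M/(4\|g\|_\infty)$. For large $M$ we have $N\ge2$ and $\min h_0-2N\|g\|_\infty-1\ge-M$.

Apply Proposition \ref{P} to $h_0$ with this $N$, and let its small parameter tend to zero. By \eqref{weak}, we obtain an interior point $\tilde h$ of $\cH$ such that
\[
-M\le\tilde h\le\max h_0+1,\qquad\|\tilde h-h_0\|_X<\eps,\qquad\int_B\xi\,d\mu_{\tilde h}>\frac{m_0}2.
\]
By (c), there is $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$, equal to one on the support of $\mu_{\tilde h}$, and with $|\{\varphi>0\}|\le3|B|/N$. Extend $\tilde h$ outside $B$ by the constant $\max h_0$ and mollify it. The pointwise bounds are preserved, and the mollifications converge to $\tilde h$ in $X$. Using \eqref{weak} again, we get $h\in C^\infty(\oB)\cap\cH$ with
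\[
-M\le h\le\max h_0+1,\qquad\|h-h_0\|_X<\eps,\qquad\int_B\xi\varphi\,d\mu_h>\frac{m_0}2.
\]

The density of $\mu_h$ is at most $\cA u_h+K_4$, where $K_4:=\|h_0\|_\infty+1+(k+q')R+|\gamma|$. If $M$ is so large that $3K_4|B|/N\le m_0/4$, H\"older's inequality gives
\[
\frac{m_0}4\le\int_B\xi\varphi\,\cA u_h\,dx\le C\,\|D^2u_h\|_{L^s(B_{R'})}\Bigl(\frac{3|B|}N\Bigr)^{1-1/s},
\]
with $C$ depending only on $\sigma$. Since $N\ge M/(8\|g\|_\infty)$, the theorem follows.
\end{proof}

\begin{rem}
Existence and uniqueness cannot be restored by accepting almost everywhere solutions in $W^{2,s}_{\rm loc}(B)$ with $s<d$. The function $|x|-R$ belongs to these spaces and satisfies \eqref{hjb} a.e. for every $h\ge kR+|\gamma|$. So uniqueness fails in that class already for large constant costs. We do not know whether the exponent $\frac{p-d}{p+d}$ in Theorem \ref{T1}(i) is optimal.
\end{rem}

\section*{Appendix. Proofs of the auxiliary lemmas}

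\begin{proof}[Proof of Lemma \ref{L2}]
Fix $x$, and let $\Xi_t:=D\bar u(x+W_t+\gamma t)$. Then $|\Xi_t|\le1$ and $\E\,\Xi_t=DP_t\bar u(x)$. Put $w_t:=1-|\E\,\Xi_t|\in[0,1]$. Gaussian integration by parts and $\E W_t=0$ give
\[
\cA P_t\bar u(x)=\frac1{2t}\,\E\langle W_t,\Xi_t-\E\,\Xi_t\rangle.
\]
We have $\E|W_t|^2=t\tr\sigma$ and $\E|\Xi_t-\E\,\Xi_t|^2\le1-|\E\,\Xi_t|^2\le2w_t$. By the Cauchy--Schwarz inequality,
\[
|\cA P_t\bar u(x)|\le Ct^{-1/2}w_t^{1/2}\le Ct^{-1/2}w_t^{1/m}.
\]
The conjugate exponent $m'$ is less than $2$, so H\"older's inequality yields
\[
|\cA u_\lambda(x)|\le\frac C{\sqrt\lambda}\Bigl(\int_0^\infty e^{-t}t^{-m'/2}dt\Bigr)^{1/m'}\Bigl(\int_0^\infty e^{-t}w_{\lambda t}\,dt\Bigr)^{1/m},
\]
where the first integral is finite. By the triangle inequality, the second integral is at most $1-|Du_\lambda(x)|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
We solve the Cauchy problem with $V_r=V$ on $e^\perp$ by the method of characteristics \cite[\S3.2]{EvB}. The Hamiltonian is $\langle e,\xi\rangle+\frac r2|\xi|^2-\partial_eV(y)$. For $y'\in e^\perp$ with $|y'|\le2$, the characteristic system is
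\[
\dot Y=e+r\,\Xi,\qquad\dot\Xi=D\partial_eV(Y),\qquad Y(0)=y',\qquad\Xi(0)=DV(y')+\theta e.
\]
Here $\theta=\theta(r,y')$ is the root near zero of $\theta+\frac r2|DV(y')+\theta e|^2=0$. It is smooth for small $r$ and vanishes for $r=0$.

Regard $Y$ and $\Xi$ as functions of $y=y'+te$ in the cylinder $\{|y'|\le2,\ |t|\le2\}$. For $r=0$ the solution is $Y(y)=y$, $\Xi(y)=DV(y)$. The vector field and the initial data have two derivatives, in all the variables including $r$, that are bounded near this solution in terms of $d$ and $\Lambda$. By differentiable dependence on parameters,
\[
\|Y-\mathrm{id}\|_{C^1}+\|\Xi-DV\|_{C^1}\le Cr
\]
on the cylinder, for $r<r_0(d,\Lambda)$. After decreasing $r_0$, the map $Y$ is therefore a diffeomorphism of the cylinder onto a set containing $B_{3/2}$. The method of characteristics then gives a smooth solution $V_r$ on $\oB_1$, with $V_r(0)=V(0)$ and $DV_r=\Xi\circ Y^{-1}$. The last display implies $\|V_r-V\|_{C^2(\oB_1)}\le Cr$.
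\end{proof}

\end{document}
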